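\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Dimension Independent Global Optimization of\\ Nonconvex Functions with Decaying Hessian Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how decay of the Hessian spectrum affects the difficulty of \emph{global} nonconvex optimization. Let $F\in C^2(\R^d)$ have a global minimizer of norm at most $R$, and let the $j$th largest Hessian eigenvalue be at most $s_j\ge0$ at every $\epsilon$-optimal point. Nothing is assumed about eigenvectors, about negative eigenvalues, or about the Hessian at other points. Put $\gamma=2\epsilon/R^2$, $r=\sum_j s_j/(s_j+\gamma)$ and $\Pi=\prod_j(1+s_j/\gamma)$. First, if $r$ is finite and grows faster than $\log(1/\epsilon)$ as $\epsilon\to0$, then a random subspace of dimension $(1+o(1))r$ contains an $\epsilon$-optimal point with probability tending to one, for every $d$. In the worst case the leading constant cannot be improved, even by subspaces built from derivatives at $e^{r/64}$ points. Second, if $s_1\ge8\gamma$, the number of queries that a randomized method needs to find an $\epsilon$-optimal point, in the worst case over $d$ and $F$, lies between $\Pi^{1/32}/2$ and $5\Pi^2$. It is finite exactly when $\sum_j s_j<\infty$. The upper bound uses only function values, and the lower bound allows derivatives of all orders. For bounded losses, we also bound the number of samples needed to minimize an expected risk globally, independently of $d$.
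\end{abstract}

\noindent\textbf{Key words.} Nonconvex optimization, global optimization, low rank Hessians, random subspaces, intrinsic dimension, oracle complexity, stochastic optimization.

\medskip
\noindent\textbf{AMS subject classifications.} 90C26, 90C60, 65K05, 68W20, 60D05.

\section{Introduction}

Training a model with parameters $w\in\R^d$ leads to the problem
\begin{equation}\label{risk}
\min_{w\in\R^d}F(w),\qquad F(w)=\E_{(x,y)\sim\nu}\,\ell(w;x,y),
\end{equation}
in which $\ell$ is a loss and $\nu$ is the law of the data. When $F$ is nonconvex and only its smoothness is known, the cost of finding an approximate global minimizer grows exponentially with $d$ \cite{NY}. For neural networks, however, experiments point to more structure:
\begin{enumerate}
\item The Hessian has only a few large eigenvalues \cite{Ghorbani,OAG,Sagun}.
\item This may be true only after the loss has been reduced. In the CIFAR10 experiments of O'Leary-Roseberry, Alger and Ghattas \cite{OAG}, the spectrum decays slowly at a random initial guess, and large negative eigenvalues appear during training.
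\item Low loss can often be reached inside a random subspace whose dimension is far below $d$ \cite{Aghajanyan,Li}.
\end{enumerate}
The authors of \cite{OAG} use feature 1 to design randomized low rank Newton methods and inexact Newton--Krylov methods, whose work per step is governed by an effective rank of the Hessian. Their convergence theory is local, and they set global minimization aside as intractable. We ask whether the effective rank also replaces $d$ in the global problem. The obstacle is that a Hessian spectrum describes a single point. The dominant eigenspace can change from one point to the next, so $F$ need not be close to a function of a few fixed linear forms. In view of feature 2, we would also like to assume nothing about negative curvature or about points of high loss.

Pointwise spectral bounds have been used for other goals. Liu et al.\ \cite{Liu} and Doikov et al.\ \cite{Doikov} obtain faster rates for convex minimization and for finding stationary points, under additional smoothness of the Hessian. Peng et al.\ \cite{Peng} separate randomized from deterministic zeroth order methods under a bound on the curvature trace.

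The dimension independent results on global minimization that we know of use either a fixed subspace or convexity. Wang et al.\ \cite{Wang} show that if $F$ depends on only $r$ linear forms, then a random $r$-dimensional subspace contains a minimizer. Cartis et al.\ \cite{Cartis} treat general Lipschitz functions, but without a fixed subspace their success probability decays exponentially in $d$. The dimension at which a random subspace begins to meet a \emph{convex} cone is known precisely \cite{ALMT}, and Derezi\'nski et al.\ \cite{Derezinski} give precise formulas for quadratic problems. Larsen et al.\ \cite{Larsen} study feature 3 through Gaussian widths. They estimate the threshold for quadratic wells, and for general sublevel sets they bound the success probability from above. To guarantee success one needs a bound from below, and the results for convex cones do not give one for nonconvex sets.

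Here we prove such bounds, assuming only upper bounds on the Hessian eigenvalues at nearly optimal points. Theorem \ref{subspace} shows that restricting $F$ to a random subspace costs no more than Tikhonov regularization, once the dimension slightly exceeds the effective rank. Theorem \ref{measure} bounds the Gaussian measure of the nearly optimal set from below by a negative power of a determinant, and so bounds the cost of random search. Theorem \ref{lower} gives corresponding lower bounds for all methods that use derivatives, including those of \cite{OAG}. To our knowledge these are the first dimension independent guarantees for global minimization that depend only logarithmically on the large eigenvalues and require neither convexity nor a fixed eigenbasis. The query cost is exponential in the effective rank, and the lower bound shows that it must be.

\section{Background}

Notation: $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. The eigenvalues of a symmetric matrix are ordered by signed value, $\lambda_1\ge\lambda_2\ge\cdots$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The initial guess is placed at the origin.

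Throughout, $s_1\ge s_2\ge\cdots\ge0$ is a given sequence with $s_1>0$.

\begin{definition}[Effective rank and determinant]
For $\gamma>0$, let
\begin{equation}
r(\gamma)=\sum_{j\ge1}\frac{s_j}{s_j+\gamma},\qquad
\Pi(\gamma)=\prod_{j\ge1}\Big(1+\frac{s_j}{\gamma}\Big).
\end{equation}
\end{definition}

Both are finite if and only if $\sum_js_j<\infty$. For a single dimension $d$ one can always take $s_j=0$ for $j>d$. Comparing term by term gives, for $c\ge1$,
\begin{equation}\label{scaling}
r(c\gamma)\ge\frac{r(\gamma)}c,\qquad
\log\Pi(c\gamma)\ge\frac{\log\Pi(\gamma)}c,\qquad
\log\Pi(\gamma)\ge r(\gamma).
\end{equation}

We make two assumptions, with parameters $R>0$ and $\epsilon>0$.
\begin{enumerate}[label=A\arabic*]
\item\label{A1} (Minimizer of bounded norm) The function $F:\R^d\to\R$ is $C^2$ and has a global minimizer $w^*$ with $\|w^*\|\le R$. We write $F^*=F(w^*)$.
\item\label{A2} (Spectral decay at nearly optimal points) For $j=1,\dots,d$,
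\begin{equation}
\lambda_j(\nabla^2F(w))\le s_j\qquad\text{for all } w\in\Omega_\epsilon=\{w:F(w)<F^*+\epsilon\}.
\end{equation}
\end{enumerate}
The goal is to find a point of $\Omega_\epsilon$. Our bounds are stated in terms of the excess value of the Tikhonov regularized problem,
\begin{equation}
T(\gamma)=\min_w\Big\{F(w)+\frac\gamma2\|w\|^2\Big\}-F^*.
\end{equation}
Taking $w=w^*$ shows that
\begin{equation}\label{tik}
T(\theta\gamma_\epsilon)\le\theta\epsilon\quad\text{for all }\theta>0,\qquad\text{where }\gamma_\epsilon=\frac{2\epsilon}{R^2}.
\end{equation}

\begin{remark}
Assumption \ref{A2} is much weaker than a bound $\nabla^2F\preceq A$ by one fixed matrix. Let $\chi:\R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$, and set $F(w)=\sum_{j=2}^d\chi(w_1-j)\cos w_j$. The Hessian has rank at most two everywhere, and its norm is bounded independently of $d$. For each $j\ge2$ it equals $e_je_j^T$ at some global minimizer. Since $A\mapsto A(A+\gamma I)^{-1}$ is operator monotone, any fixed upper bound $A$ has $\tr A(A+\gamma I)^{-1}\ge(d-1)/(1+\gamma)$. In contrast, \ref{A2} holds with $r(\gamma)\le2$.
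\end{remark}

\begin{definition}[Query complexity]
A query at $w\in\R^d$ returns $F(w)$ and all derivatives of $F$ that exist at $w$. An algorithm knows $(s_j)$, $R$ and $\epsilon$, and it may choose its queries adaptively and at random. We let $Q(\epsilon)$ be the least integer $Q$ with the following property, or $\infty$ if there is none. In every dimension there is an algorithm making $Q$ queries which, for every $F$ satisfying \ref{A1} and \ref{A2}, queries a point of $\Omega_\epsilon$ with probability at least $1/2$.
\end{definition}

One query supplies all Hessian-vector products at a point. A whole Krylov solve or randomized eigendecomposition therefore counts as a single query.

\section{Global Optimization with Decaying Hessian Spectra}

\subsection{Random subspaces}

Draw a standard Gaussian matrix $G\in\R^{d\times k}$, without looking at $F$, and replace \eqref{risk} by the $k$-dimensional problem $\inf_yF(Gy)$. The first theorem compares this problem with the regularized one.

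\begin{theorem}[Random subspaces are as good as Tikhonov regularization]\label{subspace}
Suppose that \ref{A1} and \ref{A2} hold and that $\sum_js_j<\infty$. Let $\gamma>0$, let $p\ge1$ be an integer, and put
\[
m=r(\gamma)+2(p-1),\qquad\Lambda=\log(1+s_1/\gamma).
\]
If
\begin{equation}\label{kbound}
k\ge m+\sqrt{2m\Lambda}+2\Lambda+2p+2,
\end{equation}
then
\begin{equation}\label{main}
\Big\|\min\Big\{\inf_{y\in\R^k}F(Gy)-F^*,\ \epsilon\Big\}\Big\|_{L^p}\le T(\gamma).
\end{equation}
In particular, if $\gamma=\theta\gamma_\epsilon$ with $0<\theta<1$, then $\range(G)$ meets $\Omega_\epsilon$ with probability at least $1-\theta^p$. If the eigenvalue bounds hold on all of $\R^d$, then \eqref{main} also holds with $\epsilon=\infty$.
\end{theorem}

The proof is in Appendix \ref{app_subspace}. For $p=1$ and $\epsilon=\infty$ the conclusion reads
\begin{equation}\label{clean}
\E\inf_{w\in\range(G)}F(w)\le\min_{w\in\R^d}\Big\{F(w)+\frac\gamma2\|w\|^2\Big\}.
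\end{equation}
For example, suppose that at every point the Hessian has at most $60$ positive eigenvalues, none above $10^4$. Then \eqref{clean} holds with $\gamma=0.1$ and $k=125$, whatever the value of $d$.

The proof constructs a good point of the subspace by successive corrections. A move inside $\range(G)$ toward any target lands at that target plus isotropic Gaussian noise. Conditioning on the move, as in Bolthausen's technique \cite{Bolthausen}, uses up only one column of $G$, and the other columns are available to correct the noise. What they can achieve is described by a Moreau envelope of $F$. The Laplacian of this envelope is controlled by the eigenvalues alone, so eigenvectors at different points never have to be compared.

\begin{remark}
Let $S=\operatorname{diag}(s_1,\dots,s_d)$ be positive definite, with $s_j=0$ for $j>d$, and take $F(w)=\frac12\|S^{1/2}w-c\|^2$. If $P$ is the orthogonal projector onto $\range(S^{1/2}G)$, then \eqref{clean} for all $c$ says that $\E(I-P)\preceq\gamma(S+\gamma I)^{-1}$. This is a bound for the randomized range finder, of the kind studied in \cite{Derezinski,HMT}, and Theorem \ref{subspace} is a nonlinear version of it. Taking traces shows that $k\ge r(\gamma)$ is necessary for \eqref{clean}, even for quadratics.
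\end{remark}

\subsection{Random search}

The next result shows that $\Omega_\epsilon$ is also large in Gaussian measure.

\begin{theorem}[Gaussian measure of the nearly optimal set]\label{measure}
Suppose that \ref{A1} and \ref{A2} hold and that $\sum_js_j<\infty$. Let $\beta,\gamma>0$ and $w\sim\mathcal N(0,(\beta\gamma)^{-1}I)$. Then
\begin{equation}\label{laplace}
\E\exp\big(-\beta\min\{F(w)-F^*,\epsilon\}\big)\ge\Pi(\gamma)^{-1/2}e^{-\beta T(\gamma)}.
\end{equation}
In particular, let $0<\theta<1$ and $\gamma=\theta\gamma_\epsilon$. If $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=(1-\theta)R^2/(\theta\log(4\Pi(\gamma)))$, then
\begin{equation}\label{hit}
\Pr(w\in\Omega_\epsilon)\ge\big(4\Pi(\gamma)\big)^{-1/(2-2\theta)}.
\end{equation}
If the eigenvalue bounds hold on all of $\R^d$, then \eqref{laplace} also holds with $\epsilon=\infty$.
\end{theorem}

The proof is in Appendix \ref{app_measure}. With $\epsilon=\infty$, \eqref{laplace} is an equality for a convex quadratic with eigenvalues $s_j$. When the Hessian is bounded by one fixed matrix, inequalities of this form are known from Bayesian online learning; see Seeger et al.\ \cite{Seeger}. In that case $F$ lies below a single quadratic. Under \ref{A2} no such quadratic is available, and we use a maximum principle instead.

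Theorem \ref{measure} also applies when $F$ is known only through data.

\begin{corollary}[Global minimization of the expected risk]\label{stochastic}
Let the expected risk \eqref{risk} satisfy \ref{A1} and \ref{A2}, with $\sum_js_j<\infty$ and $0\le\ell\le1$. Let $0<\delta<1/2$ and $\Pi_0=4\Pi(\gamma_\epsilon/4)$. Independently draw $Q=\lceil\Pi_0\log(1/\delta)\rceil$ candidates from $\mathcal N(0,(R^2/\log\Pi_0)I)$ and
\[
N=\big\lceil8\epsilon^{-2}\log(2Q/\delta)\big\rceil
\]
data pairs from $\nu$. With probability at least $1-2\delta$, every candidate of least empirical risk lies in $\Omega_\epsilon$.
\end{corollary}

This is also proved in Appendix \ref{app_measure}. For $\epsilon\le1$ the sample size is $O(\epsilon^{-2}\log(\Pi(\gamma_\epsilon)/\delta))$. Only the Hessian of the expected risk is constrained. The individual losses need not be differentiable.

\subsection{Lower bounds}

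One might hope to do better by using derivatives, for example by choosing Krylov spaces or dominant eigenspaces in place of a random subspace. In the worst case this gains little.

\begin{theorem}[Lower bounds for methods of any order]\label{lower}
Suppose that only finitely many $s_j$ are nonzero and that $s_1\ge8\gamma_\epsilon$. For all sufficiently large $d$ there is a random $C^\infty$ function $F$ on $\R^d$ which satisfies \ref{A1}, satisfies the bounds in \ref{A2} at every point of $\R^d$, and has the following properties. Consider any algorithm that makes $Q$ queries and then returns a linear subspace $W$ of dimension at most $k$.
\begin{enumerate}[label=(\alph*)]
\item The probability that some query lies in $\Omega_\epsilon$ is at most $Q\,\Pi(16\gamma_\epsilon)^{-1/2}$.
\item If $1\le k\le r_-:=(1-\gamma_\epsilon/s_1)\,r(\gamma_\epsilon)-2$, then
\[
\Pr(W\cap\Omega_\epsilon\ne\emptyset)\le Q\,\Pi(16\gamma_\epsilon)^{-1/2}+\exp\Big(-\tfrac12\big(\sqrt{r_-}-\sqrt k\big)^2\Big).
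\]
\item If all queries have norm at most $B$, the probability in (a) is also at most $Q\exp(-dR^2/(8B^2))$.
\end{enumerate}
Moreover, in every dimension $d$, a deterministic algorithm that reaches $\Omega_\epsilon$ for all $F$ satisfying \ref{A1} and \ref{A2} needs at least $d$ queries.
\end{theorem}

The proof is in Appendix \ref{app_lower}. It uses the classical device of hiding a well in a constant function \cite{NY}, together with Gordon's inequality \cite{Gordon}. Part (c) and the last assertion show that dimension independence requires both randomization and queries whose norm grows like $\sqrt d$. This is the scale of the initial guesses $w_0\sim\mathcal N(0,I)$ used in \cite{OAG}.

\subsection{Comparing the upper and lower bounds}

Theorems \ref{subspace} and \ref{lower} identify the required subspace dimension, including its leading constant.

\begin{corollary}[Sharp threshold for the subspace dimension]\label{threshold}
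Fix $R$, a summable sequence $(s_j)$ and $0<\delta<1$. Let $\epsilon\to0$, and suppose that $r_\epsilon=r(\gamma_\epsilon)$ satisfies $r_\epsilon/\log(1/\epsilon)\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge(1+\delta)r_\epsilon$, then $\range(G)$ meets $\Omega_\epsilon$ with probability $1-o(1)$, uniformly over all $d$ and all $F$ satisfying \ref{A1} and \ref{A2}.
\item Let $k\le(1-\delta)r_\epsilon$, and let $d$ be sufficiently large in terms of $\epsilon$. For every algorithm that makes at most $e^{r_\epsilon/64}$ queries and returns a $k$-dimensional linear subspace, there is an $F$ satisfying \ref{A1} and \ref{A2} for which this subspace meets $\Omega_\epsilon$ with probability $o(1)$.
\end{enumerate}
\end{corollary}

Theorems \ref{measure} and \ref{lower} identify the query complexity.

\begin{corollary}[Complexity of global minimization]\label{complexity}
If $s_1\ge8\gamma_\epsilon$, then for every $0<\theta<1$,
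\begin{equation}\label{twosided}
\tfrac12\Pi(16\gamma_\epsilon)^{1/2}\le Q(\epsilon)\le\Big\lceil\big(4\Pi(\theta\gamma_\epsilon)\big)^{1/(2-2\theta)}\Big\rceil,
\end{equation}
and the upper bound is achieved with function values alone. In particular,
\begin{equation}\label{poly}
\tfrac12\Pi(\gamma_\epsilon)^{1/32}\le Q(\epsilon)\le5\,\Pi(\gamma_\epsilon)^2,
\end{equation}
so $Q(\epsilon)<\infty$ if and only if $\sum_js_j<\infty$.
\end{corollary}

Both corollaries are proved in Appendix \ref{app_cor}. Table \ref{table} lists three cases. For Hessians of rank $r_0$ the exponent is $r_0/2$, which is the exponent of grid search in $r_0$ variables, although $F$ may depend on all $d$ of them.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Eigenvalue bounds & Sufficient subspace dimension & $\log Q(\epsilon)$\\ \hline\hline
$s_j=L$ for $j\le r_0$, then $0$ & $r_0+O(\sqrt{r_0\log\kappa}+\log\kappa)$ & $\frac{r_0}2\log\kappa+O(r_0\log\log\kappa)$\\ \hline
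$s_j=Lj^{-a}$, $a>1$ & $(1+o(1))\frac{\pi/a}{\sin(\pi/a)}\kappa^{1/a}$ (sharp) & $\Theta_a(\kappa^{1/a})$\\ \hline
$s_j=Lj^{-a}$, $0\le a\le1$ & none independent of $d$ & $\infty$\\ \hline
\end{tabular}
\caption{Bounds for success probability $1/2$ in all dimensions, as $\kappa=LR^2/(2\epsilon)\to\infty$.}
\label{table}
\end{table}

\section{Conclusion}

Upper bounds on the Hessian eigenvalues at nearly optimal points, together with a bound on the norm of a minimizer, control the global difficulty of a nonconvex problem. The effective rank $r(\gamma_\epsilon)$ gives the number of random directions needed, with the same leading constant as for quadratics whenever it dominates $\log(1/\epsilon)$. When $s_1\ge8\gamma_\epsilon$, the determinant $\Pi(\gamma_\epsilon)$ gives the number of queries needed, up to a polynomial.

These results have limits. We have not proved \ref{A2} for any network architecture, and the spectra reported in \cite{OAG} were computed along iterates, not over a whole sublevel set. Theorem \ref{subspace} shows that the reduced problem has a good solution, but not that a local method will find it. We also do not know whether the terms involving $\Lambda$ in \eqref{kbound} are necessary.

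\begin{thebibliography}{99}\small

\bibitem{Aghajanyan} A. Aghajanyan, S. Gupta, and L. Zettlemoyer, \emph{Intrinsic dimensionality explains the effectiveness of language model fine-tuning}, in Proceedings of ACL, 2021.

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference, 3 (2014), pp. 224--294.

\bibitem{Ball} K. Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1--58.

\bibitem{Bolthausen} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys., 325 (2014), pp. 333--366.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Calabi} E. Calabi, \emph{An extension of E. Hopf's maximum principle with an application to Riemannian geometry}, Duke Math. J., 25 (1958), pp. 45--56.

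\bibitem{Cartis} C. Cartis, E. Massart, and A. Otemissov, \emph{Global optimization using random embeddings}, Math. Program., 200 (2023), pp. 781--829.

\bibitem{Derezinski} M. Derezi\'nski, F. Liang, Z. Liao, and M. W. Mahoney, \emph{Precise expressions for random projections: low-rank approximation and randomized Newton}, in Advances in Neural Information Processing Systems, 2020.

\bibitem{Doikov} N. Doikov, S. U. Stich, and M. Jaggi, \emph{Spectral preconditioning for gradient methods on graded non-convex functions}, arXiv:2402.04843, 2024.

\bibitem{Evans} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{Ghorbani} B. Ghorbani, S. Krishnan, and Y. Xiao, \emph{An investigation into neural net optimization via Hessian eigenvalue density}, in Proceedings of ICML, 2019.

\bibitem{Gordon} Y. Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math., 50 (1985), pp. 265--289.

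\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp. 217--288.

\bibitem{Larsen} B. W. Larsen, S. Fort, N. Becker, and S. Ganguli, \emph{How many degrees of freedom do we need to train deep networks: a loss landscape perspective}, in Proceedings of ICLR, 2022.

\bibitem{Li} C. Li, H. Farkhoor, R. Liu, and J. Yosinski, \emph{Measuring the intrinsic dimension of objective landscapes}, in Proceedings of ICLR, 2018.

\bibitem{Liu} Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, \emph{Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization}, arXiv:2312.03218, 2023.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{OAG} T. O'Leary-Roseberry, N. Alger, and O. Ghattas, \emph{Inexact Newton methods for stochastic nonconvex optimization with applications to neural network training}, arXiv:1905.06738, 2019.

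\bibitem{Peng} Y. Peng, Z. Tang, and W. Jia, \emph{Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace}, arXiv:2610.27550, 2026.

\bibitem{Sagun} L. Sagun, L. Bottou, and Y. LeCun, \emph{Eigenvalues of the Hessian in deep learning: singularity and beyond}, arXiv:1611.07476, 2016.

\bibitem{Seeger} M. W. Seeger, S. M. Kakade, and D. P. Foster, \emph{Information consistency of nonparametric Gaussian process methods}, IEEE Trans. Inform. Theory, 54 (2008), pp. 2376--2382.

\bibitem{Wang} Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas, \emph{Bayesian optimization in a billion dimensions via random embeddings}, J. Artificial Intelligence Res., 55 (2016), pp. 361--387.

\end{thebibliography}

\appendix

\section{Estimates for Moreau Envelopes}

In this appendix $\sum_js_j<\infty$, $E$ is a finite dimensional Euclidean space, and $Z$ is a standard Gaussian vector in $E$. We call $f:E\to[0,\infty)$ \emph{admissible} if it is $C^2$ and $\lambda_j(\nabla^2f(x))\le s_j$ for all $x\in E$ and $j\le\dim E$. Translates of admissible functions are admissible. By Cauchy interlacing, so are their restrictions to subspaces. For $0<\gamma<\infty$ define
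\[
f_\gamma(x)=\min_{y\in E}\Big\{f(y)+\frac\gamma2\|y-x\|^2\Big\},
\]
and let $f_\infty=f$. The minimum is attained, and $0\le f_\gamma\le f$. Every minimizer satisfies $\|y-x\|^2\le2f(x)/\gamma$, which implies that $(t,x)\mapsto f_{1/t}(x)$ is continuous on $[0,\infty)\times E$. We write
\[
a_j(\gamma)=\frac{\gamma s_j}{\gamma+s_j},\qquad a_j(\infty)=s_j.
\]

The first lemma explains why \ref{A2} is needed only on $\Omega_\epsilon$.

\begin{lemma}\label{truncate}
Suppose that \ref{A1} and \ref{A2} hold, with $0<\epsilon\le\infty$. For every $0<\delta<\epsilon$ there is an admissible $f$ on $\R^d$ with
\[
\min\{F-F^*,\epsilon\}-\delta\le f\le F-F^*.
\]
In particular, $f_\gamma(0)\le T(\gamma)$.
\end{lemma}

\begin{proof}
If $\epsilon=\infty$, take $f=F-F^*$. Otherwise choose a smooth concave $h$ with $h(z)=z$ for $z\le\epsilon-\delta$ and $h$ constant on $[\epsilon,\infty)$, and let $f=h(F-F^*)$. Then $f\ge0$, the two stated inequalities hold, and
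\[
\nabla^2f=h'\,\nabla^2F+h''\,\nabla F\nabla F^T\preceq h'\,\nabla^2F.
\]
Here $0\le h'\le1$, and $h'$ vanishes at points outside $\Omega_\epsilon$. Since $s_j\ge0$, the function $f$ is admissible.
\end{proof}

The envelope of a nonconvex function need not be differentiable. Following Calabi \cite{Calabi}, we work with smooth functions that touch it from above.

\begin{lemma}\label{barrier}
Let $f$ be admissible, $x\in E$ and $0<\gamma<\infty$. Let $y$ attain the minimum in $f_\gamma(x)$, let $H_+$ be the positive semidefinite part of $H=\nabla^2f(y)$, and put $B=\gamma(H_++\gamma I)^{-1}$. For $t>0$ and $h\in E$, define
\[
\phi(t,x+h)=f(y+Bh)+\frac1{2t}\|y+Bh-x-h\|^2.
\]
Then $\phi(t,\cdot)\ge f_{1/t}$ for all $t>0$. At the point $(1/\gamma,x)$ we have $\phi=f_\gamma(x)$ and
\begin{equation}\label{barrier_eq}
\partial_t\phi=-\tfrac12\|\nabla\phi\|^2,\qquad
\Delta\phi\le\sum_ja_j(\gamma),\qquad
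\|\nabla\phi\|^2\le2a_1(\gamma)\,\phi,
\end{equation}
where $\nabla$ and $\Delta$ act on the space variable. For $\gamma=\infty$, the last two inequalities hold with $\phi=f$.
\end{lemma}

\begin{proof}
The point $y+Bh$ is a competitor in the definition of $f_{1/t}(x+h)$. This gives $\phi(t,\cdot)\ge f_{1/t}$, with equality at $(1/\gamma,x)$. Optimality of $y$ gives $g:=\nabla f(y)=\gamma(x-y)$. Hence, at $(1/\gamma,x)$,
\[
\nabla\phi=Bg+(I-B)g=g,\qquad
\partial_t\phi=-\frac{\gamma^2}2\|y-x\|^2=-\frac12\|g\|^2,
\]
and
\[
\nabla^2\phi=BHB+\gamma(I-B)^2\preceq BH_+B+\gamma(I-B)^2=\gamma H_+(H_++\gamma I)^{-1}.
\]
The $j$th eigenvalue of the last matrix is at most $a_j(\gamma)$, which bounds $\Delta\phi$.

Since $f\ge0$ and $\nabla^2f\preceq s_1I$, at every point $z$ we have
\[
0\le f\big(z-\nabla f(z)/s_1\big)\le f(z)-\frac{\|\nabla f(z)\|^2}{2s_1}.
\]
Therefore
\[
f_\gamma(x)=f(y)+\frac{\|g\|^2}{2\gamma}\ge\frac{\|g\|^2}2\Big(\frac1{s_1}+\frac1\gamma\Big)=\frac{\|g\|^2}{2a_1(\gamma)}.
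\]
For $\gamma=\infty$, the claims are $\Delta f\le\sum_js_j$ and $\|\nabla f\|^2\le2s_1f$. The first follows from admissibility, and the second was just shown.
\end{proof}

We also need a standard form of the parabolic maximum principle.

\begin{lemma}\label{comparison}
Let $u:[0,\tau]\times E\to\R$ be continuous and bounded below. Suppose that for every $(t,x)$ with $0<t\le\tau$ there is a $C^2$ function $\psi$ such that $\psi\ge u$ near $(t,x)$, and such that $\psi=u$ and $\partial_t\psi\ge\frac12\Delta\psi$ at $(t,x)$. Then
\[
\E\,u(0,x+\sqrt\tau Z)\le u(\tau,x)\qquad\text{for all }x\in E.
\]
\end{lemma}

\begin{proof}
Let $n=\dim E$, and let $u_0\le u(0,\cdot)$ be bounded and Lipschitz. The function $v(t,x)=\E\,u_0(x+\sqrt tZ)$ is bounded and continuous, and it solves $\partial_tv=\frac12\Delta v$ for $t>0$. For $\delta>0$, the function
\[
u-v+\delta\big(\|x\|^2+(n+1)t\big)
\]
attains its minimum on $[0,\tau]\times E$. Suppose that this happens at a point with $t>0$. Replacing $u$ by $\psi$ gives a $C^2$ function with a local minimum there, relative to $[0,\tau]\times E$. At that point its time derivative is nonpositive and its Laplacian is nonnegative. But $\partial_t-\frac12\Delta$ applied to it is at least $\delta$, a contradiction.

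The minimum is therefore attained at $t=0$, where the function is nonnegative. Letting $\delta\to0$ gives $v\le u$. Finally, let $u_0$ increase pointwise to $u(0,\cdot)$ and use monotone convergence.
\end{proof}

\begin{lemma}\label{moment}
Let $f$ be admissible, $0<\gamma\le\infty$, $\sigma>0$ and $p\ge1$. Put
\begin{equation}\label{bdef}
b(\gamma)=\sum_ja_j(\gamma)+2(p-1)a_1(\gamma).
\end{equation}
Then $\|f_\gamma(\sigma Z)\|_{L^p}\le f_\gamma(0)+\frac12\sigma^2b(\gamma)$.
\end{lemma}

\begin{proof}
Write $b=b(\gamma)>0$ and $u(t,x)=(f_\gamma(x)+bt/2)^p$. Fix $(t,x)$ with $t>0$. Let $\phi_0=\phi(1/\gamma,\cdot)$ be the function of Lemma \ref{barrier} for the point $x$, or let $\phi_0=f$ if $\gamma=\infty$. The function $\psi=(\phi_0+bt/2)^p$ touches $u$ from above at $(t,x)$. At this point, \eqref{barrier_eq} gives
\[
\partial_t\psi-\tfrac12\Delta\psi
=\frac p2\Big(\phi_0+\frac{bt}2\Big)^{p-1}
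\bigg[b-\Delta\phi_0-(p-1)\frac{\|\nabla\phi_0\|^2}{\phi_0+bt/2}\bigg]\ge0.
\]
Apply Lemma \ref{comparison} with $\tau=\sigma^2$ at $x=0$, and take $p$th roots.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{subspace}}\label{app_subspace}

Fix the integer $p$, let $b$ be as in \eqref{bdef}, and define
\begin{equation}\label{recursion}
\gamma_k=\infty\quad(k\le2p),\qquad
\gamma_k=\frac{b(\gamma_{k-1})}{k-2p}\quad(k>2p).
\end{equation}

\begin{lemma}\label{induction}
For every $k\ge1$, every Euclidean space $E$ and every admissible $f$ on $E$, a standard Gaussian map $G:\R^k\to E$ satisfies
\[
\Big\|\inf_{y\in\R^k}f(Gy)\Big\|_{L^p}\le f_{\gamma_k}(0).
\]
\end{lemma}

\begin{proof}
Let $X=\inf_yf(Gy)$. This is measurable, because the infimum can be taken over rational $y$. The choice $y=0$ gives $0\le X\le f(0)$, which settles the case $k\le2p$. Now let $k>2p$, and assume the claim for $k-1$ in all Euclidean spaces. It suffices to prove that
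\begin{equation}\label{target}
\|X\|_{L^p}\le f(v)+\frac{\gamma_k}2\|v\|^2\qquad\text{for every nonzero }v\in E.
\end{equation}

Let $e=v/\|v\|$, let $E'=e^\perp$, and let $P$ be the orthogonal projector onto $E'$. The vector $\xi=G^Te$ is standard Gaussian in $\R^k$ and is independent of $PG$. Condition on $\xi$, and choose a linear isometry $O:\R^{k-1}\to\xi^\perp$. Set
\[
\sigma=\frac{\|v\|}{\|\xi\|},\qquad Z=\frac{PG\xi}{\|\xi\|},\qquad G'=PGO.
\]
Given $\xi$, the vector $Z\in E'$ and the map $G':\R^{k-1}\to E'$ are independent and standard Gaussian. Since $e^TGO=\xi^TO=0$, for every $y'\in\R^{k-1}$ we have
\[
G\Big(\frac{\|v\|}{\|\xi\|^2}\,\xi+Oy'\Big)=v+\sigma Z+G'y'.
\]
Define the admissible function $g(z)=f(v+z)$ on $E'$. The last identity shows that
\[
X\le\inf_{y'}g(\sigma Z+G'y').
\]
Given $\xi$ and $Z$, apply the induction hypothesis to $g(\sigma Z+\cdot)$ and $G'$. This gives
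\[
\E[X^p\mid\xi,Z]\le g_{\gamma_{k-1}}(\sigma Z)^p,
\]
where the envelope is taken in $E'$. By Lemma \ref{moment} and the bound $g_{\gamma_{k-1}}(0)\le g(0)=f(v)$,
\[
\E[X^p\mid\xi]^{1/p}\le f(v)+\frac{b(\gamma_{k-1})\|v\|^2}{2\|\xi\|^2}.
\]
This is also true, trivially, if $E'=\{0\}$. Finally,
\[
\E\|\xi\|^{-2p}=\prod_{i=1}^p\frac1{k-2i}\le(k-2p)^{-p},
\]
so Minkowski's inequality and \eqref{recursion} give \eqref{target}.
\end{proof}

\begin{lemma}\label{solve}
If $k$ satisfies \eqref{kbound}, then $\gamma_{k'}\le\gamma$ for some $k'\le k$.
\end{lemma}

\begin{proof}
Recall that $m=r(\gamma)+2(p-1)>0$. Since $s_j\le(\gamma+s_1)s_j/(\gamma+s_j)$, we have
\[
b(\gamma')\le(\gamma+s_1)m\quad(0<\gamma'\le\infty),\qquad
b(\gamma')\le\gamma'm\quad(\gamma\le\gamma'<\infty).
\]
Let $k_0=2p+\lceil m\rceil$ and $n=\lceil\sqrt{2m\Lambda}+2\Lambda\rceil$, so that $k_0+n\le k$. The first bound gives $\gamma_{k_0}\le\gamma+s_1=\gamma e^\Lambda$. If one of $\gamma_{k_0},\dots,\gamma_{k_0+n-1}$ is at most $\gamma$, we are done. Otherwise the second bound gives
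\[
\gamma_{k_0+n}\le\gamma e^\Lambda\prod_{i=1}^n\frac m{m+i}
\le\gamma\exp\Big(\Lambda-\sum_{i=1}^n\frac i{m+n}\Big)
\le\gamma\exp\Big(\Lambda-\frac{n^2}{2(m+n)}\Big).
\]
This is at most $\gamma$, because $n(n-2\Lambda)\ge2m\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{subspace}]
Take $f$ from Lemma \ref{truncate} and $k'$ from Lemma \ref{solve}. Lemma \ref{induction}, applied to the first $k'$ columns of $G$, gives
\[
\Big\|\inf_yf(Gy)\Big\|_{L^p}\le f_{\gamma_{k'}}(0)\le f_\gamma(0)\le T(\gamma).
\]
Letting $\delta\to0$ in Lemma \ref{truncate} proves \eqref{main}. If $\range(G)$ misses $\Omega_\epsilon$, then the random variable in \eqref{main} equals $\epsilon$. For $\gamma=\theta\gamma_\epsilon$, Markov's inequality and \eqref{tik} bound the probability of this event by $\theta^p$.
\end{proof}

\subsection{Proofs of Theorem \ref{measure} and Corollary \ref{stochastic}}\label{app_measure}

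The argument compares the Hopf--Lax solution of a Hamilton--Jacobi equation with the Cole--Hopf solution of its viscous version. Both formulas are classical \cite{Evans}.

\begin{proof}[Proof of Theorem \ref{measure}]
Take $f$ from Lemma \ref{truncate}. The function $g=\beta f$ is admissible for the sequence $(\beta s_j)$. Let
\[
c(t)=\frac12\sum_j\log(1+t\beta s_j),\qquad
u(t,x)=-\exp\big(-g_{1/t}(x)-c(t)\big).
\]
Then $u$ is continuous and $u\ge-1$. Fix $(t,x)$ with $t>0$, and let $\phi$ be given by Lemma \ref{barrier} for the function $g$, the point $x$ and the parameter $1/t$. The function $\psi=-e^{-\phi-c}$ touches $u$ from above at $(t,x)$. At this point, \eqref{barrier_eq} gives
\[
\Delta\phi\le\sum_j\frac{\beta s_j}{1+t\beta s_j}=2c'(t),
\]
and hence
\[
\partial_t\psi-\tfrac12\Delta\psi
=e^{-\phi-c}\Big(\underbrace{\partial_t\phi+\tfrac12\|\nabla\phi\|^2}_{=0}+\underbrace{c'-\tfrac12\Delta\phi}_{\ge0}\Big)\ge0.
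\]
Apply Lemma \ref{comparison} with $\tau=1/(\beta\gamma)$ at $x=0$. Since $g_{1/\tau}(0)=\beta f_\gamma(0)\le\beta T(\gamma)$ and $e^{-c(\tau)}=\Pi(\gamma)^{-1/2}$, we obtain
\[
\E\,e^{-\beta f(w)}\ge\Pi(\gamma)^{-1/2}e^{-\beta T(\gamma)}.
\]
Letting $\delta\to0$ in Lemma \ref{truncate} proves \eqref{laplace}.

The left side of \eqref{laplace} is at most $\Pr(w\in\Omega_\epsilon)+e^{-\beta\epsilon}$. Take $\gamma=\theta\gamma_\epsilon$ and
\[
\beta=\frac{\log(4\Pi(\gamma))}{2(1-\theta)\epsilon}.
\]
Then $1/(\beta\gamma)$ is the stated variance $\sigma^2$. By \eqref{tik}, the right side of \eqref{laplace} is at least $\Pi(\gamma)^{-1/2}e^{-\beta\theta\epsilon}=2e^{-\beta\epsilon}$. Thus $\Pr(w\in\Omega_\epsilon)\ge e^{-\beta\epsilon}$, which is \eqref{hit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{stochastic}]
Assumption \ref{A2} also holds with $\epsilon/2$ in place of $\epsilon$. By \eqref{hit} with $\theta=1/2$, each candidate lies in $\Omega_{\epsilon/2}$ with probability at least $1/\Pi_0$. So at least one does, except with probability $\delta$. Condition on the candidates. By Hoeffding's inequality, the empirical risk is within $\epsilon/4$ of $F$ at all of them, except with probability $2Qe^{-N\epsilon^2/8}\le\delta$. When both events occur, any candidate of least empirical risk has expected risk below $F^*+\epsilon/2+2(\epsilon/4)$.
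\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{app_lower}

We use the following known facts.
\begin{enumerate}[label=(\roman*)]
\item A $1$-Lipschitz function $X$ of a standard Gaussian vector has variance at most $1$, and $\Pr(X\le\E X-t)\le e^{-t^2/2}$ for $t\ge0$ \cite[Theorems 3.20 and 5.6]{BLM}.
\item If $U$ is a nonempty compact subset of the unit sphere of $\R^M$, and $G\in\R^{M\times k}$ and $g\in\R^M$ are standard Gaussian, then Gordon's min-max inequality \cite{Gordon} gives
\[
\E\min_{\|y\|=1}\max_{u\in U}u^TGy\ge\E\max_{u\in U}u^Tg-\sqrt k.
\]
\item If $v$ is uniform on the unit sphere of $\R^d$ and $t\ge0$, then $\Pr(v^Te_1\ge t)\le e^{-dt^2/2}$ \cite[Lemma 2.2]{Ball}.
\end{enumerate}

\medskip\noindent\emph{Construction.}
Let $s_1,\dots,s_M$ be the nonzero terms of the sequence, and put
\[
q(x)=\frac{s_1}2(x_1-R)^2+\frac12\sum_{j=2}^Ms_jx_j^2,\qquad x\in\R^M.
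\]
Choose a smooth concave $h$ with $h(z)=z$ for $z\le\epsilon$ and $h$ constant on $[2\epsilon,\infty)$. Let $V=[v_1,\dots,v_M]$ be a uniformly random orthonormal frame in $\R^d$, and define
\[
F(w)=h(q(V^Tw)).
\]
The point $Rv_1$ is a global minimizer, with $F^*=0$. As in Lemma \ref{truncate}, we have $\nabla^2F\preceq V\operatorname{diag}(s_j)V^T$ everywhere. Also $\Omega_\epsilon=\{w:q(V^Tw)<\epsilon\}$.

Call $w$ \emph{informative} if $q(V^Tw)\le2\epsilon$. Near every other point, $F$ equals the constant $h(2\epsilon)$. Since $2\epsilon=\gamma_\epsilon R^2$ and $s_1\ge8\gamma_\epsilon$, the inequality $q(x)\le2\epsilon$ implies
\begin{equation}\label{informative}
|x_1-R|\le R\sqrt{2\gamma_\epsilon/s_1}\le\frac R2,\qquad
\sum_{j\ge2}s_jx_j^2\le2\gamma_\epsilon R^2.
\end{equation}
In particular, the origin is not informative.

Run the algorithm, with the same internal randomness, on the constant function $h(2\epsilon)$. This produces queries $\tilde w_1,\dots,\tilde w_Q$ and a subspace $\widetilde W$ that are independent of $V$. If no $\tilde w_i$ is informative, then the run on $F$ is identical to this run, and none of its queries lies in $\Omega_\epsilon$.

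\medskip\noindent\emph{Proof of (a).}
It suffices to show that each fixed $w\ne0$ is informative with probability at most $\Pi(16\gamma_\epsilon)^{-1/2}$. First let $x=(R/z)g$, where $z>0$ and $g$ is standard Gaussian in $\R^M$. The two events in \eqref{informative} are independent. The first confines $g_1$ to an interval of length $2z\sqrt{2\gamma_\epsilon/s_1}$ inside $[z/2,\infty)$, so its probability is at most
\[
2z\sqrt{2\gamma_\epsilon/s_1}\,\frac{e^{-z^2/8}}{\sqrt{2\pi}}.
\]
The second says that $\sum_{j\ge2}s_jg_j^2/(32\gamma_\epsilon)\le z^2/16$. By Markov's inequality, its probability is at most
\[
e^{z^2/16}\,\E\exp\Big(-\sum_{j\ge2}\frac{s_jg_j^2}{32\gamma_\epsilon}\Big)
=e^{z^2/16}\prod_{j\ge2}\Big(1+\frac{s_j}{16\gamma_\epsilon}\Big)^{-1/2}.
\]
Since $ze^{-z^2/16}\le\sqrt{8/e}$ and $8/\sqrt{2\pi e}<2$, we obtain, for every $z>0$,
\[
\Pr(q(x)\le2\epsilon)
\le2\Big(\frac{\gamma_\epsilon}{s_1}+\frac1{16}\Big)^{1/2}\Pi(16\gamma_\epsilon)^{-1/2}
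\le\frac{\sqrt3}2\,\Pi(16\gamma_\epsilon)^{-1/2}.
\]
The law of $\sqrt d\,V^Tw/\|w\|$ does not depend on $w$. For $d>M$ its density is proportional to $(1-\|x\|^2/d)^{(d-M-2)/2}$ on $\|x\|^2<d$, so it converges to the law of $g$ in total variation as $d\to\infty$. Take $d$ so large that the distance is below $\frac1{10}\Pi(16\gamma_\epsilon)^{-1/2}$, and use $z=R\sqrt d/\|w\|$. This gives the required bound for every $w$. A union bound over the $\tilde w_i$ proves (a).

\medskip\noindent\emph{Proof of (b).}
The probability that the two runs differ is at most $Q\,\Pi(16\gamma_\epsilon)^{-1/2}$, by the proof of (a). It remains to bound the probability that $V^T\widetilde W$ meets the ellipsoid $\mathcal E=\{q<\epsilon\}$. We may enlarge $\widetilde W$ to dimension exactly $k$, and we have $k<M$. By rotation invariance, $V^T\widetilde W$ is then a uniformly random $k$-dimensional subspace of $\R^M$. It has the law of $\range(G)$ for a standard Gaussian $G\in\R^{M\times k}$.

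Let $U$ be the set of unit vectors $u$ with $u^Tx\le0$ for all $x\in\mathcal E$. We have
\[
\sup_{x\in\mathcal E}u^Tx=Ru_1+R\Big(\gamma_\epsilon\sum_{j=1}^M\frac{u_j^2}{s_j}\Big)^{1/2}.
\]
Put $\gamma'=(1/\gamma_\epsilon-1/s_1)^{-1}$. Then a unit vector belongs to $U$ if $u_1\le0$ and $u_1^2\ge\gamma'\sum_{j\ge2}u_j^2/s_j$. For a standard Gaussian $g\in\R^M$, define
\[
u_j=\frac{s_jg_j}{s_j+\gamma'}\quad(j\ge2),\qquad
u_1=-\Big(\gamma'\sum_{j\ge2}\frac{u_j^2}{s_j}\Big)^{1/2},\qquad
Y=\sum_{j\ge2}\frac{s_jg_j^2}{s_j+\gamma'}.
\]
Then $\|u\|^2=\sum_{j\ge2}u_jg_j=Y$, and $u/\|u\|\in U$ almost surely. The vector $u$ is independent of $g_1$, and $\sqrt Y$ is a $1$-Lipschitz function of $g$. By (i) and \eqref{scaling},
\[
\E\max_{u'\in U}g^Tu'\ge\E\sqrt Y\ge\sqrt{\E Y-1}\ge\sqrt{r(\gamma')-2}\ge\sqrt{r_-}.
\]
The function $\Psi(G)=\min_{\|y\|=1}\max_{u'\in U}u'^TGy$ is $1$-Lipschitz in the Frobenius norm, and (ii) gives $\E\Psi\ge\sqrt{r_-}-\sqrt k$. If $Gy\in\mathcal E$ for some $y$, then $y\ne0$, and hence $\Psi(G)\le0$. By (i), this has probability at most $\exp(-\frac12(\sqrt{r_-}-\sqrt k)^2)$.

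\medskip\noindent\emph{Proof of (c) and of the deterministic bound.}
By \eqref{informative}, an informative point satisfies $v_1^Tw\ge R/2$. For fixed $w$ with $\|w\|\le B$, this has probability at most $\exp(-dR^2/(8B^2))$ by (iii). Apply a union bound to those $\tilde w_i$ that have norm at most $B$. This proves (c), because the first informative query of the true run is one of them.

For a deterministic algorithm with $Q<d$, use the construction with $M=1$, and choose the unit vector $v_1$ orthogonal to $\tilde w_1,\dots,\tilde w_Q$. Then no query is informative. \qed

\subsection{Proofs of Corollaries \ref{threshold} and \ref{complexity}}\label{app_cor}

Replacing all but the first $M$ terms of $(s_j)$ by zero only shrinks the class of functions. We may therefore apply Theorem \ref{lower} to any such truncation.

\begin{proof}[Proof of Corollary \ref{threshold}]
For (a), choose $0<\theta<1$ and $\eta>0$ with $1/\theta+4\eta<1+\delta$. Apply Theorem \ref{subspace} with $\gamma=\theta\gamma_\epsilon$ and $p=\lceil\eta r_\epsilon\rceil$. By \eqref{scaling}, $r(\gamma)\le r_\epsilon/\theta$. Also $\Lambda=O(\log(1/\epsilon))=o(r_\epsilon)$. The right side of \eqref{kbound} is thus at most $(1/\theta+4\eta+o(1))r_\epsilon$, and the failure probability $\theta^p$ tends to zero.

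For (b), note that $\gamma_\epsilon/s_1\to0$. Truncate the sequence so that its effective rank at $\gamma_\epsilon$ is at least $r_\epsilon-1$. For the truncated sequence, $r_-=(1-o(1))r_\epsilon$, and \eqref{scaling} gives $\Pi(16\gamma_\epsilon)^{-1/2}\le e^{-(r_\epsilon-1)/32}$. Both terms in Theorem \ref{lower}(b) tend to zero. A bound that holds on average over $F$ holds for at least one $F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{complexity}]
Theorem \ref{lower}(a) gives the lower bound in \eqref{twosided} for every truncation, and we let $M\to\infty$. For the upper bound we may assume $\sum_js_j<\infty$. By \eqref{hit}, the stated number of independent Gaussian queries reaches $\Omega_\epsilon$ with probability at least $1-1/e$. In that event the query with the least function value lies in $\Omega_\epsilon$. Finally, \eqref{poly} follows by taking $\theta=1/2$ and using \eqref{scaling}.
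\end{proof}

The first row of Table \ref{table} follows from Theorem \ref{subspace} with $p=1$ and $\theta=1/2$, and from \eqref{twosided} with $\theta=1/\log\kappa$. For the second row, comparison with an integral gives
\[
r(\gamma_\epsilon)\sim\kappa^{1/a}\int_0^\infty\frac{dx}{1+x^a}=\frac{\pi/a}{\sin(\pi/a)}\,\kappa^{1/a},\qquad
\log\Pi(\gamma_\epsilon)\sim\kappa^{1/a}\int_0^\infty\log(1+x^{-a})\,dx,
\]
and both corollaries apply. In the third row, the effective rank and the determinant of the truncations tend to infinity with $M$, so Theorem \ref{lower} rules out any bound that is independent of $d$.

\end{document}
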